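# The Causal Explanation Formula – A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When an automated decision rule produces different outcomes for two groups, an auditor needs to know where the difference comes from. The causal explanation formula of Zhang and Bareinboim (2018) splits it into direct, indirect, and spurious effects, in any acyclic structural causal model. We prove both forms of the formula with one use of uniqueness of solutions, one line of cancellation, and an exchange of labels. The proof needs no lemma and no auxiliary causal measure. We also show that the only causal fact it uses is equivalent to the formula. The cancellation is implicit in earlier work, so the gain is a shorter route rather than a new idea. The saving is larger for the versions of the formula in the standard fairness model and its linear special case. There, one average over independent noise variables replaces the do-calculus and the counterfactual axioms. Estimating these versions from data requires overlap or, in the linear case, non-degenerate regressions.

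## Introduction

A gap in hiring or lending rates between two groups can arise in several ways. The decision $Y$ may depend on the protected attribute $X$ itself. It may depend on a mediator $W$ that $X$ influences. It may also depend on a background factor $Z$ that is merely associated with $X$. These situations call for different remedies, so it matters how much of the gap each one accounts for.

Mediation analysis separates the first two contributions in an experimental comparison (Robins and Greenland 1992; Pearl 2001). Zhang and Bareinboim (2018, Thm. 1) extended this separation to the observed gap, and called the result the *causal explanation formula*. Their proof has two stages. It first divides the gap into a spurious effect and an effect of treatment on the treated (ETT), and then divides the ETT into direct and indirect parts. Two further theorems under the same name evaluate these parts in the standard fairness model and in linear models.

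Plečko and Bareinboim (2024) placed the formula in a larger family of decompositions. Plečko (2024) added interaction terms, again presenting the gap through the ETT. The account closest to ours is that of Kichutkin and Marx (2026, Def. 1). They list the three effects so that their common terms are visible, and state one form of the formula as a consequence. For the standard model, Ai (2026, App. C.2) identifies the direct effect using d-separation in a graph that joins several counterfactual worlds.

We ask how little is needed to prove these results. The formulas are all due to Zhang and Bareinboim, and our contributions concern their proofs:

- We prove both forms of the general formula from the definition of a structural model, removing the ETT and the three intermediate identities (Thm. 1).
- We show that each form is equivalent to one instance of consistency, so the causal input to our proof cannot be weakened (Prop. 1).
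- We derive the three expressions for the standard model from a single iterated average, and the linear ones by substitution (Thms. 2 and 3).

## Preliminaries

Upper-case letters denote variables, possibly vector-valued, and lower-case letters denote their values.

**Definition 1** (Structural Causal Model (Pearl 2000))**.** A structural causal model (SCM) $M$ consists of exogenous variables $U$ with law $P$, finitely many endogenous variables $V_i$, and one equation $V_i=f_i(PA_i,U)$ for each $V_i$. The functions $f_i$ are measurable, and the sets $PA_i$ of endogenous arguments define an acyclic graph.

A value $u$ of $U$ is called a *unit*. The submodel $M_x$ replaces the equation for $X$ by $X=x$. Evaluating the equations in topological order shows that $M$ and its submodels have exactly one solution at each unit. We write $Y(u)$ and $Y_x(u)$ for the values of $Y$ in the solutions of $M$ and $M_x$. The nested counterfactual $Y_{x,W_{x'}}(u)$ is $Y_{x,w}(u)$ evaluated at $w=W_{x'}(u)$.

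We abbreviate $P(Y_x=y\mid X=x')$ to $P(y_x|x')$, and similarly for nested counterfactuals. The law $P(\cdot|x)$ is concentrated on the units with $X(u)=x$. For continuous $X$, it denotes a fixed version of the conditional law with this property. Any event $Y\in B$ may replace $Y=y$.

**Definition 2** (Disparity Measures (Zhang and Bareinboim 2018))**.** For values $x_0,x_1$ of $X$, the total variation and the counterfactual direct, indirect, and spurious effects are

$$TV_{x_0,x_1}(y)=P(y|x_1)-P(y|x_0),\tag{1}$$

$$DE_{x_0,x_1}(y|x)=P(y_{x_1,W_{x_0}}|x)-P(y_{x_0}|x),\tag{2}$$

$$IE_{x_0,x_1}(y|x)=P(y_{x_0,W_{x_1}}|x)-P(y_{x_0}|x),\tag{3}$$

$$SE_{x_0,x_1}(y)=P(y_{x_0}|x_1)-P(y|x_0).\tag{4}$$

An argument $Y$ in place of $y$ means that expectations, assumed finite, replace probabilities.

## Explaining the Disparity

We first treat arbitrary SCMs, and then the models in which the effects can be computed from observations. Complete proofs are in Appendix I.

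### Decomposing the Gap in One Step

**Theorem 1** (Causal Explanation Formula)**.** *In every SCM, for all $x_0,x_1,y$,*

$$TV_{x_0,x_1}(y)=SE_{x_0,x_1}(y)+IE_{x_0,x_1}(y|x_1)-DE_{x_1,x_0}(y|x_1),\tag{5}$$

$$TV_{x_0,x_1}(y)=DE_{x_0,x_1}(y|x_0)-SE_{x_1,x_0}(y)-IE_{x_1,x_0}(y|x_0).\tag{6}$$

*The same identities hold for expectations.*

In words, the terms of Eq. 5 are the successive increments along a path from one observed rate to the other:

$$P(y|x_0)\ \xrightarrow{\ SE\ }\ P(y_{x_0}|x_1)\ \xrightarrow{\ IE\ }\ P(y_{x_0,W_{x_1}}|x_1)\ \xrightarrow{\ -DE\ }\ P(y_{x_1}|x_1)=P(y|x_1).$$

Each arrow is a definition. The final equality is *consistency*: setting $X$ to the value it already has changes nothing. Eq. 6 is Eq. 5 with the two groups exchanged. Functional forms and unobserved confounding are unrestricted.

The next statement shows that the final equality is indispensable.

**Property 1** (Equivalence with Consistency)**.** *Let $X$, $Y$, and the counterfactuals in Def. 2 be arbitrary random variables on a common probability space, not necessarily generated by an SCM. Then Eq. 5 holds if and only if $P(y_{x_1}|x_1)=P(y|x_1)$. Eq. 6 holds if and only if $P(y_{x_0}|x_0)=P(y|x_0)$.*

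Thus any assumptions that imply the formula also imply the equalities we use. In particular, the formula depends on no property of the nested counterfactual. The definition of that variable gives the individual terms their meaning, but has no effect on their sum.

### Identifying the Effects with One Average

**Definition 3** (Standard Model)**.** An SCM is a standard model if it has the form

$$Z=f_Z(U_0),\quad X=f_X(Z,U_0),\quad W=f_W(X,Z,U_W),\quad Y=f_Y(X,Z,W,U_Y),$$

where $U_0,U_W,U_Y$ are mutually independent.

This is the standard fairness model of Zhang and Bareinboim, including their option of a latent common cause of $X$ and $Z$. Conditioning on $X$ changes only the law of $U_0$.

Since $U_W$ is independent of $(X,Z)$, the law of $f_W(x,z,U_W)$ is a version of $P(w|x,z)$. Since $U_Y$ is independent of $(X,Z,W)$, the law of $f_Y(x,z,w,U_Y)$ is a version of $P(y|x,z,w)$. We use these versions, and read sums as integrals for continuous variables.

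We say that *overlap* holds if the values of $X$ under consideration have positive probability, and the laws of $(Z,W)$ given these values have the same null sets.

**Theorem 2** (Causal Explanation Formula, Standard Model)**.** *In a standard model,*

$$DE_{x_0,x_1}(y|x)=\sum_{z,w}\big[P(y|x_1,z,w)-P(y|x_0,z,w)\big]\,P(w|x_0,z)\,P(z|x),$$

$$IE_{x_0,x_1}(y|x)=\sum_{z,w}P(y|x_0,z,w)\,\big[P(w|x_1,z)-P(w|x_0,z)\big]\,P(z|x),$$

$$SE_{x_0,x_1}(y)=\sum_{z,w}P(y|x_0,z,w)\,P(w|x_0,z)\,\big[P(z|x_1)-P(z|x_0)\big].$$

*Under overlap, the observational distribution determines the right-hand sides.*

In words, each effect changes the value of $X$ in exactly one factor of the same product. Overlap is not needed for the identities. It ensures that the conditional distributions in them can be learned from data, which the original statement takes for granted.

**Theorem 3** (Causal Explanation Formula, Linear Models)**.** *Consider a standard model with real variables of finite mean, in which*

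$$W=\alpha_{wx}X+\alpha_{wz}Z+U_W,\qquad Y=\alpha_{yx}X+\alpha_{yz}Z+\alpha_{yw}W+U_Y.$$

*Then*

$$DE_{x_0,x_1}(Y|x)=\alpha_{yx}(x_1-x_0),\qquad IE_{x_0,x_1}(Y|x)=\alpha_{yw}\alpha_{wx}(x_1-x_0),$$

$$SE_{x_0,x_1}(Y)=(\alpha_{yz}+\alpha_{yw}\alpha_{wz})\big(E[Z|x_1]-E[Z|x_0]\big),$$

*and these three effects add up to $TV_{x_0,x_1}(Y)$. If variances are finite and $(X,Z,W)$ has a nonsingular covariance matrix, each $\alpha$ is the corresponding partial regression coefficient.*

When $E[Z|x]$ is affine in $x$, its increment is $\gamma_{zx}(x_1-x_0)$, where $\gamma_{zx}$ is the slope of the regression of $Z$ on $X$. This covers binary $X$, as well as the Gaussian model used in the original proof.

### Comparing the Proofs

Table 1 lists what has been removed. Its lemma and equation numbers refer to the long version of Zhang and Bareinboim (2018).

| Result | Ingredient | Original proof | This paper |
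|---|---|---|---|
| Thm. 1 | Auxiliary causal measure | ETT | None |
| | Intermediate decompositions | Three (Lems. 1 and 2) | None |
| | Second form | Derived separately | Exchange of labels |
| | Consistency | Used tacitly in Lem. 2 | Proved, and used once |
| Thm. 2 | Derivations | One per effect (Eqs. 11–23) | One for all three |
| | Tools | Do-calculus, composition, exclusion and independence restrictions | Substitution, independence, Fubini's theorem |

*Table 1: Ingredients of the original proofs and of the proofs given here.*

The techniques themselves are known. The argument for consistency is the usual one (Galles and Pearl 1998; Pearl 2000, Sec. 7.3). Cancelling a nested counterfactual between direct and indirect effects is as in Pearl (2001). The product behind Thm. 2 is a group-conditional form of the mediation formula (Pearl 2001; Imai, Keele, and Yamamoto 2010). Treating all the effects as differences of one kind of quantity follows the *contrasts* of Plečko and Bareinboim (2024).

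The improvement for Thm. 1 is modest, because its original proof was already elementary. We know of no complete proof with fewer ingredients than ours. However, a reader who checks the display of Kichutkin and Marx (2026), and supplies consistency, will perform the same cancellation. We do not claim to improve on that implicit argument. Prop. 1 shows that its causal input is minimal, although it is not a lower bound on proof length.

## Conclusion

The causal explanation formula is equivalent to consistency within each of the two groups, and one line of cancellation passes between the two statements. In the standard model, its three terms follow from one average over independent noise variables. Neither argument requires an intermediate effect measure or a calculus of counterfactuals.

## Appendix I. Proofs

No result from the causal inference literature is assumed below.

**Proof of Theorem 1.** If $X(u)=x_1$, the solution of $M$ at $u$ also solves $M_{x_1}$, so $Y_{x_1}(u)=Y(u)$ by uniqueness. Hence $P(y_{x_1}|x_1)=P(y|x_1)$. With $p=P(y_{x_0}|x_1)$ and $q=P(y_{x_0,W_{x_1}}|x_1)$, the right-hand side of Eq. 5 is therefore

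$$\big[p-P(y|x_0)\big]+\big[q-p\big]-\big[q-P(y|x_1)\big]=TV_{x_0,x_1}(y).$$

Exchanging $x_0$ and $x_1$ in Eq. 5 and negating both sides gives Eq. 6. The argument is the same for expectations. ∎

**Proof of Property 1.** The terms $p$ and $q$ cancel for any random variables. The right-hand side of Eq. 5 minus its left-hand side is thus $P(y_{x_1}|x_1)-P(y|x_1)$. Exchanging the labels and negating shows that the corresponding difference for Eq. 6 is $P(y|x_0)-P(y_{x_0}|x_0)$. ∎

**Proof of Theorem 2.** Let $a,b,c$ be values of $X$. Substitution in Def. 3 gives

$$Y_{a,W_b}=f_Y\big(a,Z,f_W(b,Z,U_W),U_Y\big).\tag{7}$$

For $b=a$ this variable is $Y_a$, and it equals $Y$ on the event $X=a$.

Given $X=c$, the variables $Z,U_W,U_Y$ are independent, and the last two keep their unconditional laws. By Fubini's theorem, we may average over $U_Y$, then $U_W$, then $Z$:

$$Q(a,b,c):=P(y_{a,W_b}|c)=\sum_{z,w}P(y|a,z,w)\,P(w|b,z)\,P(z|c).\tag{8}$$

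By Def. 2, the direct, indirect, and spurious effects are, respectively,

$$Q(x_1,x_0,x)-Q(x_0,x_0,x),$$

$$Q(x_0,x_1,x)-Q(x_0,x_0,x),$$

$$Q(x_0,x_0,x_1)-Q(x_0,x_0,x_0).$$

Inserting Eq. 8 gives the three identities.

Now assume overlap. The laws $P(z|c)$ and $P(z|b)$ have the same null sets, so the observational distribution determines the kernel $P(w|b,z)$ for $P(z|c)$-almost every $z$. The law $P(w|b,z)P(z|c)$ has the same null sets as $P(z,w|b)$, and hence as $P(z,w|a)$. So $P(y|a,z,w)$ is also determined almost everywhere under that law. Eq. 8 therefore depends only on the observational distribution. ∎

**Proof of Theorem 3.** Taking the mean of Eq. 7 given $X=c$ yields

$$E[Y_{a,W_b}|c]=\alpha_{yx}\,a+\alpha_{yw}\alpha_{wx}\,b+(\alpha_{yz}+\alpha_{yw}\alpha_{wz})\,E[Z|c]+k,$$

where $k=\alpha_{yw}E[U_W]+E[U_Y]$ does not depend on $a,b,c$. Moving $a$, $b$, or $c$ alone from $x_0$ to $x_1$ gives the stated direct, indirect, or spurious effect. Moving all three gives $TV_{x_0,x_1}(Y)$, which is therefore their sum.

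Finally, $U_W$ is independent of $(X,Z)$, and $U_Y$ is independent of $(X,Z,W)$. When variances are finite, the coefficients $\alpha$ thus solve the normal equations for the regressions, with intercepts, of $W$ on $(X,Z)$ and of $Y$ on $(X,Z,W)$. A nonsingular covariance matrix makes these solutions unique. ∎
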